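\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Computational Complexity of Learning Semiautomata: Hardness with Three States}
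\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiautomata are known to be hard to learn with statistical queries when the input word and the initial state are uniform and the final state is observed. We prove that the problem is hard for all polynomial-time algorithms, assuming the hardness of learning parity with noise (LPN) at rate $n^{-\delta}$ for some $\delta>0$. Hardness holds with three states and a growing alphabet, and with two letters and a growing number of states. Neither number can be lowered. The same proof shows that read-once branching programs of width three are hard to learn under the uniform distribution. We also determine which transition groups cause hardness: under LPN over prime fields, the semiautomata arising from a fixed finite group are learnable in polynomial time if and only if the group is nilpotent. Our reduction converts noisy linear equations into exactly labeled random words. It uses the incidence matrix of points and hyperplanes over $\F_3$, which has full row rank modulo $2$ and very small rank modulo $3$.
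\end{abstract}

\section{Introduction}

We ask whether a finite state-transition system can be learned efficiently by watching where it starts and where it stops. Each example consists of a uniformly random word, a uniformly random initial state, and the resulting final state. The labels contain no noise, and no adversary chooses the inputs. \citet{GFNL} showed that this problem is hard in the Statistical Query (SQ) model for semiautomata with $N$ states, $\Omega(N^3\ln N)$ letters and words of length $\Omega(N^2\ln N)$. They attribute the hardness to the transition structure, and they ask what happens in other parameter regimes.

\textbf{Motivation: statistical vs.\ computational hardness.}
For semiautomata, an SQ lower bound leaves the existence of an efficient learner open. Suppose there are two states and each letter either swaps them or fixes them. The final state is then given by a parity of letter counts. Parities are the standard hard class for statistical queries, yet Gaussian elimination learns them. One would like to know whether some transition structures defeat every efficient algorithm, and which ones.

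Cryptographic lower bounds for deterministic finite automata (DFAs) do not settle this. They run a computation from a designated initial state and reveal one bit at its end. A learner of semiautomata sees runs that begin in the middle of the computation, and it sees all of the working memory when a run stops.

\textbf{Contributions.}
We prove the following under the assumption that LPN in dimension $n$ is hard at noise rate $n^{-\delta}$, where $\delta>0$ may be arbitrarily small.
\begin{enumerate}
\item \emph{Three states suffice.} For three-state semiautomata with $L$ letters, no polynomial-time algorithm predicts the final state with probability $1/3+1/\mathrm{poly}(L)$. The word length can be any fixed positive power of $L$, and every letter acts as a transposition or as the identity. Two-state semiautomata are learnable.
\item \emph{Two letters suffice.} The same bound holds for permutation semiautomata with a binary alphabet and a growing number of states. It also holds for read-once branching programs of width three on uniform bits.
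\item \emph{Nilpotency is the dividing line.} Fix a finite group $G$, and consider semiautomata on at most $|G|$ states whose transition group is a quotient of a subgroup of $G$. They are learnable in polynomial time if $G$ is nilpotent. Otherwise they are hard, under LPN over a prime field that depends on $G$.
\end{enumerate}
The lower bounds allow arbitrary efficiently evaluable hypotheses. Some assumption is unavoidable, since $\mathsf{P}=\mathsf{NP}$ would let us find a semiautomaton consistent with any sample.

The idea is as follows. Identify the three states with $\F_3$, so that every permutation has the form $z\mapsto\pm z+c$. In our family a labeled word amounts to an identity
\[
\sum_j c_j(-1)^{\ip{\alpha_j}{s}}=0 \quad\text{in }\F_3,
\]
where $s\in\F_2^n$ is unknown. To produce such identities from noisy parities, we attach one LPN sample to each affine hyperplane of $\F_3^h$, and at each point we add the samples of the hyperplanes through it. Modulo $2$ the incidence matrix has full row rank, so the resulting vectors $\alpha_j$ are independent and uniform. Modulo $3$, each erroneous sample multiplies the terms by a quadratic polynomial in the point. Coefficients orthogonal to all polynomials of low degree therefore cancel the errors without locating them. A random shuffle of the terms statistically hides how the coefficients were chosen. A second shuffle assembles many identities into one uniform word.

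\textbf{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:problem} defines the hard family and rewrites its examples as vanishing sums. Section~\ref{sec:reduction} gives the reduction, and Section~\ref{sec:hardness} derives the three results above. Proofs that are only outlined in the text appear in full in the appendices.

\section{Related work}
\label{sec:related}

\subsection{Learning automata}

\citet{KV} proved cryptographic hardness of learning DFAs under specially constructed distributions. \citet{DV} proved hardness under the uniform distribution, assuming local pseudorandom generators with polynomial stretch. More recently, \citet{Vardi} derived hardness of learning juntas from subexponential Learning with Errors, and a logarithmic junta is computed by a DFA of polynomial size. These results concern a fixed initial state, a one-bit label and a growing number of states. LPN has long been used to show hardness for \emph{probabilistic} automata \citep{KMRRSS,MR}, where the machine itself generates the noise.

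For semiautomata, the closest result is the SQ bound of \citet{GFNL}. We use their learning model, and our family shares their device of letting a fair coin decide whether a letter acts as a transposition. \citet{Wang} give an SQ bound for a related task of composing permutations. On the positive side, \citet{Cheng} learns binary DFAs with independent random transitions in polynomial time. We know of no earlier lower bound from a standard assumption when the initial state is uniform and the final state is visible.

\citet{EKR} showed that branching programs of width two are learnable under every distribution, and that learning width three is at least as hard as learning DNF formulas. Low-degree representations of computation over nilpotent groups go back at least to \citet{BST}, and \citet{GTT} study learning over such groups. The easy half of our classification follows these ideas. The new part is the hard half.

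\subsection{Related pseudorandom constructions}

\citet{BIPSW} proposed the sum modulo $3$ of several secret parities of the input as a weak pseudorandom function. They noted that its conjectured security would imply hardness of learning width-three branching programs. Our vanishing sums are a variant of their candidate, with one secret parity evaluated on several independent inputs. Theorem~\ref{thm:relations} proves this variant secure under LPN. It does not prove their original conjecture.

\citet{DJK} construct weak pseudorandom functions in $\mathsf{NC}^1$ from LPN by generating the noise recursively, following an idea of \citet{Kim} for lattices. Our reduction instead cancels the noise algebraically. That restricted noise yields exact polynomial identities is the principle behind the algorithm of \citet{AG}. Our use of shuffling to hide linear constraints is related to the split-and-mix argument of \citet{IKOS}.

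\section{Notation and preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\mathbf{e}_i$ for the $i$-th standard basis vector. Orthogonal complements refer to the bilinear form $\ip{u}{v}=\sum_i u_iv_i$. The distance between distributions is total variation distance. Algorithms may draw uniform integers from a given range, which fair coins simulate with exponentially small error.

\subsection{Algebra}

Fix distinct primes $p$ and $q$. Let $\omega$ be an element of multiplicative order $q$ in the algebraic closure of $\F_p$, and put $\F=\F_p(\omega)$. Note that $|\F|\ge3$. The maps $z\mapsto\omega^bz+c$ with $b\in\F_q$ and $c\in\F$ form a group, denoted by $\Aff(p,q)$. For $s,\alpha\in\F_q^n$ we set
\[
\chi_s(\alpha)=\omega^{\ip{\alpha}{s}}\in\F .
\]
The main case is $p=3$ and $q=2$, where $\F=\F_3$, $\omega=-1$ and $\Aff(3,2)=S_3$.

A group \emph{divides} $G$ if it is isomorphic to a quotient of a subgroup of $G$. A finite group is \emph{nilpotent} if it is the direct product of its Sylow subgroups. We need the minimum distance of generalized Reed--Muller codes.

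\begin{fact}[\citealp{KLP}]
\label{fact:rm}
Let $0\le d\le h$. A nonzero function $\F_p^h\to\F$ given by a polynomial of degree at most $(p-1)d$ is nonzero at no fewer than $p^{h-d}$ points.
\end{fact}

The usual statement has coefficients in $\F_p$. The version above follows by expanding the coefficients in a basis of $\F$ over $\F_p$.

\subsection{Semiautomata}

A semiautomaton $\A$ has a finite state set $\Q$, a finite alphabet $\Sigma$, and a map $\delta_a:\Q\to\Q$ for each letter $a$. We write $N=|\Q|$ and $L=|\Sigma|$. The word $\w=a_1\cdots a_T$ takes the state $X$ to
\[
f_\A(\w,X)=(\delta_{a_T}\circ\dots\circ\delta_{a_1})(X).
\]
If every $\delta_a$ is a bijection, then $\A$ is a \emph{permutation semiautomaton}, and the maps $\delta_a$ generate its \emph{transition group}.

\subsection{Learning parity with noise}

Fix $\delta\in(0,1)$. An \emph{LPN sample} with secret $s\in\F_q^n$ is a pair $(\alpha,\ip{\alpha}{s}+e)$. Here $\alpha$ is uniform in $\F_q^n$. The error $e$ is independent of $\alpha$, equals zero with probability $1-n^{-\delta}$, and is otherwise uniform in $\F_q\setminus\{0\}$. A \emph{null sample} is a uniform element of $\F_q^n\times\F_q$.

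\begin{assumption}[$\LPN_q$]
For some $\delta\in(0,1)$, no randomized algorithm running in time polynomial in $n$ distinguishes, with non-negligible advantage, independent LPN samples with a common uniform secret from independent null samples.
\end{assumption}

The case $q=2$, $\delta=1/2$ is the regime of the cryptosystem of \citet{Alek}. Smaller values of $\delta$ mean more noise and give weaker assumptions. Implicit constants below may depend on $p$, $q$ and $\delta$, and $n$ is taken sufficiently large.

\section{The learning problem and vanishing sums}
\label{sec:problem}

An \emph{example} of length $T$ for $\A$ is a triple $(\w,X,Y)$ with $(\w,X)$ uniform in $\Sigma^T\times\Q$ and $Y=f_\A(\w,X)$. A \emph{null example} is a uniform element of $\Sigma^T\times\Q\times\Q$.

A \emph{predictor} knows $\Q$ and $\Sigma$, receives independent examples and a fresh uniform pair $(\w,X)$, and guesses $f_\A(\w,X)$. Its \emph{success probability} is taken over all of these and its own coins. Any efficient PAC learner gives an efficient predictor with success probability close to one.

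\subsection{The hard family}

\begin{definition}[The affine family $\Fam_{L,R}$]
The state set is $\F$, and there are $L$ letters of two kinds.
\begin{enumerate}
\item For each $c\in\F$ there are $R$ \emph{markers of value $c$}. They act as $z\mapsto\omega z+c$.
\item Every other letter $a$ is a \emph{scaling letter}. It acts as $z\mapsto\omega^{b(a)}z$, where $b(a)\in\F_q$.
\end{enumerate}
A random member of $\Fam_{L,R}$ has independent uniform exponents $b(a)$. We put $b(a)=1$ for markers.
\end{definition}

Every member has transition group $\Aff(p,q)$. For $\F=\F_3$ the markers act as the three transpositions, and each scaling letter acts as the identity or as the transposition $z\mapsto-z$.

\subsection{Modeling examples as vanishing sums}

Consider a triple $(\w,X,Y)$. Let the markers of $\w$ be at positions $t_1<\dots<t_K$, with values $c_1,\dots,c_K$. Put
\[
t_0=0,\qquad c_0=X,\qquad t_{K+1}=T,\qquad c_{K+1}=-Y .
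\]
Composing the affine maps shows that $Y=f_\A(\w,X)$ if and only if
\begin{equation}
\label{eq:sum}
\sum_{j=0}^{K+1}c_j\,\omega^{\sum_{t>t_j}b(a_t)}=0 .
\end{equation}
We first study an idealized form of this identity.

\begin{definition}[Relation]
A \emph{$k$-term relation} for $s\in\F_q^n$ is a random list $(\alpha_j,c_j)_{j\in[k]}$. The \emph{frequencies} $\alpha_j$ are independent and uniform in $\F_q^n$. Given the frequencies, the vector of \emph{coefficients} is uniform among the $c\in\F^k$ with $\sum_jc_j\chi_s(\alpha_j)=0$. A \emph{null relation} is a uniform element of $(\F_q^n\times\F)^k$.
\end{definition}

Let $Z_k=\{u\in\F^k:\sum_ju_j=0\}$. An equivalent description of a relation is that the \emph{weighted vector} $(c_j\chi_s(\alpha_j))_j$ is uniform in $Z_k$ and independent of the uniform frequencies.

\section{From noisy parities to noiseless examples}
\label{sec:reduction}

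The reduction produces vectors that satisfy more linear constraints than they should. The following lemma shows that a random symmetry erases the unwanted ones.

\begin{lemma}[Shuffling]
\label{lem:shuffle}
Let $\Gamma$ be a group of invertible $k\times k$ matrices over $\F$ that is closed under transposition. Let $W\subseteq Z\subseteq\F^k$ be subspaces, with $Z$ invariant under $\Gamma$. If $g\in\Gamma$ and $v\in W$ are independent and uniform, then the distance of $gv$ from the uniform distribution on $Z$ is at most
\[
\sum_{u\in W^\perp\setminus Z^\perp}|\Gamma u|^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a nontrivial complex additive character of $\F$. The functions $\psi_u(c)=\psi(\ip{u}{c})$ are orthonormal for the uniform measure on $\F^k$. Relative to this measure, the uniform distribution on $W$ has density $\sum_{u\in W^\perp}\psi_u$. Since $(g^{-1})^\top$ is uniform in $\Gamma$, the density of $gv$ is $\sum_{u\in W^\perp}\E_g\psi_{gu}$. By the invariance of $Z$, the terms with $u\in Z^\perp$ add up to the density of the uniform distribution on $Z$. Every other term is an average of $|\Gamma u|$ orthonormal functions. Its $L^1$ norm is at most its $L^2$ norm, which is $|\Gamma u|^{-1/2}$.
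\end{proof}

\begin{lemma}
\label{lem:orbit}
Suppose that for every $\lambda\in\F$, at least $\Delta$ coordinates of $u$ differ from $\lambda$. Then permuting the coordinates of $u$ gives at least $2^{\Delta/2}$ distinct vectors.
\end{lemma}

\begin{proof}
Take a maximal collection of disjoint pairs of coordinates, each pair carrying two different values. The unpaired coordinates share one value, so there are at least $\Delta/2$ pairs. Swapping different subsets of the pairs gives different vectors.
\end{proof}

The next theorem is the step that removes the noise. Its full proof is in Appendix~\ref{app:relations}.

\begin{theorem}[Relations from LPN]
\label{thm:relations}
There are an integer $k=\Theta(n^{\delta/2})$ and a polynomial-time algorithm that reads at most $2k$ samples and has the following property. For every $s$, it maps LPN samples with secret $s$ to within distance $n^{-\Omega(\log n)}$ of a $k$-term relation for $s$. It maps null samples to within the same distance of a null relation.
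\end{theorem}

\begin{proof}[Proof outline]
Index the terms by the points $x\in\F_p^h$ and the samples by the affine hyperplanes. Let $(\alpha_x,y_x)$ be the sum of the samples whose hyperplanes contain $x$. The $\alpha_x$ are independent and uniform because $p\ne q$. If at most $d$ samples are erroneous, then $x\mapsto\omega^{-y_x}\chi_s(\alpha_x)$ is a polynomial of degree at most $(p-1)d$. We draw $v$ orthogonal to all such polynomials and take $c_x=v_x\omega^{-y_x}$, so that the sum vanishes. There are few polynomials of this degree, and any two differ at many points. Lemma~\ref{lem:shuffle} then shows that, once the terms are shuffled, the vanishing of the sum is the only constraint left.
\end{proof}

We now turn relations into examples. Let $L\ge n^7$ and $R=\lfloor L/n^4\rfloor$. We give each letter $a$ a \emph{type} and a vector $\nu(a)\in\F_q^n$.
\begin{itemize}
\item For each $i\in[n]$ and $\lambda\in\F_q$, exactly $\lfloor (L-R|\F|)/(nq)\rfloor$ scaling letters have type $i$ and vector $\lambda\mathbf{e}_i$.
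\item The remaining scaling letters have type $0$ and vector $0$.
\item Markers have type $*$ and vector $0$.
\end{itemize}
An \emph{offset} is a map $b_0:\Sigma\to\F_q$ that equals $1$ on markers. Let $\A_{s,b_0}\in\Fam_{L,R}$ have exponents
\[
b(a)=\ip{\nu(a)}{s}+b_0(a).
\]
For every $s$, a uniformly random offset makes $\A_{s,b_0}$ a uniformly random member of $\Fam_{L,R}$.

\begin{theorem}[Examples from LPN]
\label{thm:examples}
There is an algorithm that, given $n$, integers $L,T\ge n^7$, an offset $b_0$ and $O(T)$ samples, runs in time polynomial in $L$ and $T$ and has the following property. For every $s$, it maps LPN samples with secret $s$ to within distance $Tn^{-\Omega(\log n)}$ of an example of length $T$ for $\A_{s,b_0}$. It maps null samples to within the same distance of a null example.
\end{theorem}

\begin{proof}[Proof outline]
Up to known factors, \eqref{eq:sum} is a vanishing sum with frequencies $\sum_{t>t_j}\nu(a_t)$. Most of them are independent and uniform, because most gaps between markers are long. A short gap forces two frequencies to be close, and this happens too often to ignore. However, a relation remains valid when a common vector is added to all of its frequencies. We can therefore place one term of a relation at any prescribed frequency, while its other frequencies stay uniform. We cover the constrained terms in this way and scatter the other terms of the relations over the unconstrained places. By Lemma~\ref{lem:shuffle}, the scattering hides that the total is composed of smaller vanishing sums. Appendix~\ref{app:examples} gives the full proof.
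\end{proof}

\section{Computational hardness}
\label{sec:hardness}

\subsection{Three states, or two letters}

A read-once permutation branching program of width three and length $T$ starts in a fixed one of three states and reads $T$ bits in order. At each step it applies a permutation of the states that depends on the position and on the bit. An example is a uniform input together with the final state.

\begin{theorem}
\label{thm:main}
Assume $\LPN_2$, and fix $\kappa,\gamma>0$. No polynomial-time predictor achieves any one of the following for all sufficiently large sizes.
\begin{enumerate}
\item[(i)] Success probability $1/3+L^{-\gamma}$, at word length $\lceil L^\kappa\rceil$, on every three-state semiautomaton with $L$ letters that each act as a transposition or as the identity.
\item[(ii)] Success probability $1/3+N^{-\gamma}$, at word length $\lceil N^\kappa\rceil$, on every permutation semiautomaton with $N$ states and two letters.
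\item[(iii)] Success probability $1/3+T^{-\gamma}$ on every read-once permutation branching program of width three and length $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $p=3$ and $q=2$.

(i) Given $n$, put $L=\lceil n^{\max(7,7/\kappa)}\rceil$ and $T=\lceil L^\kappa\rceil$. Suppose the predictor uses $m=\mathrm{poly}(n)$ examples. Draw one offset, and apply Theorem~\ref{thm:examples} to $m+1$ disjoint batches of samples. Train the predictor on the first $m$ outputs, and accept if it predicts the label of the last. On LPN samples we accept with probability at least $1/3+L^{-\gamma}-n^{-\Omega(\log n)}$. On null samples we accept with probability at most $1/3+n^{-\Omega(\log n)}$. This contradicts $\LPN_2$.

(ii) Let $L=2^\ell$, and identify $\Sigma$ with $\F_2^\ell$. From $\A\in\Fam_{L,R}$ we build a binary semiautomaton $\A'$ on $[\ell]\times\F_2^\ell\times\F_3$, so $N=3\ell L$. On the bit $x$, the state $(i,u,z)$ moves to
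\[
(i+1,\,u',\,z)\ \text{ if } i<\ell,\qquad (1,\,u',\,\delta_{u'}(z))\ \text{ if } i=\ell,\qquad\text{where } u'=u+x\mathbf{e}_i .
\]
Both bits act as permutations. Let $T'=\lceil N^\kappa\rceil$, and choose $L=\mathrm{poly}(n)$ so that $L$ and $\lfloor T'/\ell\rfloor$ are at least $n^7$.

Fix the initial value of $i$. During $T'$ steps, the third coordinate reads a word $\w$ over $\Sigma$ whose length $T\ge\lfloor T'/\ell\rfloor$ depends only on $i$. This word is a linear function of the initial $u$ and the input bits. The function is surjective: $u$ controls the first letter, and $\ell$ new bits control each later letter.

To simulate an example for $\A'$, draw $i$ and obtain an example $(\w,X,Y)$ of length $T$ for $\A$. Then draw $u$ and the bits uniformly from the preimage of $\w$. The initial state is $(i,u,X)$. The first two coordinates of the final state can be computed without knowing $\A$, and the third is $Y$. This has the correct distribution. If $(\w,X,Y)$ is a null example, then the third coordinate of the final state is uniform and independent of everything else. The test from (i) now applies.

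(iii) Let $k$ be as in Theorem~\ref{thm:relations}. Consider the program on $\F_3$ that starts at $0$ and runs $k-1$ rounds. In round $j$ it reads $n$ bits and adds each to its state. It then reads $g_j\in\F_2^n$, one bit at a time, and multiplies its state by $\chi_s(g_j)$. If the first $n$ bits of round $j$ have sum $c_j$ modulo $3$, then the final state is
\[
\sum_{j<k}c_j\chi_s(g_j+\dots+g_{k-1}).
\]
Given a relation $(\alpha_j,c_j)_{j\in[k]}$, set $g_j=\alpha_j-\alpha_{j+1}$, and draw the first $n$ bits of round $j$ uniformly subject to having sum $c_j$. The final state is then $-c_k$. The input is within distance $k2^{-n}$ of uniform, because the sum of $n$ fair bits is within $2^{-n}$ of uniform modulo $3$. For a null relation, $-c_k$ is uniform and independent of the input. We conclude as in (i), using Theorem~\ref{thm:relations}.
\end{proof}

\begin{remark}[Optimality]
Encode each letter by $L$ indicator bits. A two-state semiautomaton then becomes a width-two branching program, and these are learnable under every distribution \citep{EKR}. Over a one-letter alphabet there are only $N$ possible inputs of length $T$. Hence the number of states in (i), the number of letters in (ii) and the width in (iii) are all minimal.
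\end{remark}

\begin{remark}[Quantitative and average-case forms]
With a uniform offset, the proof of (i) applies to predictors that succeed only on average over $\Fam_{L,R}$. Its total error is $(m+1)Tn^{-\Omega(\log n)}$, whatever the running time of the predictor. Suppose LPN cannot be solved in time $2^{n^{\epsilon}}$ with inverse-polynomial advantage, for some $\epsilon>0$. Then a predictor as in (i) needs either $L^{\Omega(\log L)}$ examples or time $2^{L^{\Omega(1)}}$. Without a time limit, $O(L)$ examples suffice for constant error.
\end{remark}

\subsection{Which transition groups are hard}

For a finite group $G$, let $\C_G$ be the class of permutation semiautomata with at most $|G|$ states whose transition group divides $G$. The group is fixed and the alphabet grows.

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let $G$ be a finite group.
\begin{enumerate}
\item[(i)] If $G$ is nilpotent, then $\C_G$ is PAC learnable to error $\epsilon$ in time polynomial in $L$, $T$ and $1/\epsilon$, under every distribution on $\Sigma^T\times\Q$.
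\item[(ii)] If $G$ is not nilpotent, then there is a prime $q$ dividing $|G|$ such that $\LPN_q$ implies the following. For all $\kappa,\gamma>0$, no polynomial-time predictor has success probability $1/3+L^{-\gamma}$ on every member of $\C_G$, under the uniform distribution at word length $\lceil L^\kappa\rceil$, for all large $L$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
A nilpotent action splits into actions of groups of prime-power order. In each of them, the final state is determined linearly by counts of short subsequences of the word, so Gaussian elimination applies. Every non-nilpotent group is divided by some $\Aff(p,q)$, and Theorem~\ref{thm:examples} covers all of these groups. The details are in Appendix~\ref{app:dichotomy}.
\end{proof}

\section{Conclusion and future work}

Under LPN, semiautomata cannot be learned efficiently from uniform examples, even when both ends of each run are visible. Hardness begins at three states and at two letters, and for fixed transition groups it begins exactly where nilpotency fails. Three questions remain open.
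\begin{enumerate}
\item \textbf{Balanced random families.} Our semiautomata are random, but their markers are rare. The proof does not cover the shuffle family of \citet{GFNL}, in which all transpositions have the same multiplicity, or letters drawn uniformly from $S_N$.
\item \textbf{More examples and more noise.} The reduction supports $n^{\Theta(\log n)}$ examples and uses a vanishing noise rate. Can three-state hardness be proved for subexponentially many examples, or from LPN with constant noise?
\item \textbf{Transition monoids.} Theorem~\ref{thm:dichotomy} treats letters that act as permutations. It would be interesting to classify all finite monoids.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Alekhnovich(2003)]{Alek}
M.~Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.

\bibitem[Arora and Ge(2011)]{AG}
S.~Arora and R.~Ge. New algorithms for learning in presence of errors. In \emph{ICALP}, 2011.

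\bibitem[Barrington et~al.(1990)]{BST}
D.~A.~M. Barrington, H.~Straubing, and D.~Th\'erien. Non-uniform automata over groups. \emph{Information and Computation}, 89(2), 1990.

\bibitem[Boneh et~al.(2018)]{BIPSW}
D.~Boneh, Y.~Ishai, A.~Passel\`egue, A.~Sahai, and D.~J. Wu. Exploring crypto dark matter: New simple PRF candidates and their applications. In \emph{TCC}, 2018.

\bibitem[Cheng(2026)]{Cheng}
Y.~Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.

\bibitem[Daniely and Vardi(2021)]{DV}
A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem[Ding et~al.(2025)]{DJK}
Y.~Ding, A.~Jain, and I.~Komargodski. A new approach for LPN-based pseudorandom functions: Low-depth and key-homomorphic. In \emph{STOC}, 2025.

\bibitem[Erg\"un et~al.(1995)]{EKR}
F.~Erg\"un, S.~R. Kumar, and R.~Rubinfeld. On learning bounded-width branching programs. In \emph{COLT}, 1995.

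\bibitem[Gavald\`a et~al.(2006)]{GTT}
R.~Gavald\`a, P.~Tesson, and D.~Th\'erien. Learning expressions and programs over monoids. \emph{Information and Computation}, 204(2), 2006.

\bibitem[Giapitzakis et~al.(2025)]{GFNL}
G.~Giapitzakis, K.~Fountoulakis, E.~Nichani, and J.~D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv preprint, October 2025.

\bibitem[Ishai et~al.(2006)]{IKOS}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Cryptography from anonymity. In \emph{FOCS}, 2006.

\bibitem[Kasami et~al.(1968)]{KLP}
T.~Kasami, S.~Lin, and W.~W. Peterson. New generalizations of the Reed--Muller codes, I: Primitive codes. \emph{IEEE Transactions on Information Theory}, 14(2), 1968.

\bibitem[Kearns et~al.(1994)]{KMRRSS}
M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~E. Schapire, and L.~Sellie. On the learnability of discrete distributions. In \emph{STOC}, 1994.

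\bibitem[Kearns and Valiant(1994)]{KV}
M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM}, 41(1), 1994.

\bibitem[Kim(2020)]{Kim}
S.~Kim. Key-homomorphic pseudorandom functions from LWE with small modulus. In \emph{EUROCRYPT}, 2020.

\bibitem[Mossel and Roch(2005)]{MR}
E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. In \emph{STOC}, 2005.

\bibitem[Robinson(1996)]{Rob}
D.~J.~S. Robinson. \emph{A Course in the Theory of Groups}. Springer, second edition, 1996.

\bibitem[Vardi(2026)]{Vardi}
G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

\bibitem[Wang et~al.(2025)]{Wang}
Z.~Wang, E.~Nichani, A.~Bietti, A.~Damian, D.~Hsu, J.~D. Lee, and D.~Wu. Learning compositional functions with transformers from easy-to-hard data. In \emph{COLT}, 2025.

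\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:relations}}
\label{app:relations}

We begin with a classical property of the incidence matrix of points and hyperplanes.

\begin{lemma}
\label{lem:rank}
The indicator functions $\ind_H$ of the affine hyperplanes $H\subseteq\F_p^h$ span, over $\F_q$, all functions $\F_p^h\to\F_q$.
\end{lemma}

\begin{proof}
The constant function $1$ is the sum of the indicators of $p$ parallel hyperplanes. A point lies on $(p^h-1)/(p-1)$ hyperplanes, and two distinct points lie on $(p^{h-1}-1)/(p-1)$ common hyperplanes. Hence, for every point $x$,
\[
\sum_{H\ni x}\ind_H=\frac{p^{h-1}-1}{p-1}\cdot1+p^{h-1}\,\ind_{\{x\}} .
\]
Since $p$ is invertible in $\F_q$, the span contains $\ind_{\{x\}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relations}]
\textbf{Parameters.}
Fix an integer $C\ge2$ such that
\[
p^{C-1}\ge8\log_2|\F|\cdot\bigl(3(C+1)\bigr)^{p-1}.
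\]
Let $d$ be the largest integer with $p^{Cd}\le n^{\delta/2}$, and put
\[
h=Cd,\qquad k=p^h,\qquad \Delta=p^{h-d},\qquad D=(p-1)d .
\]
Then $d=\Theta(\log n)$, $k=\Theta(n^{\delta/2})$ and $\Delta\ge\sqrt k$. Identify $\F^k$ with the space of functions $\F_p^h\to\F$, and let $\Pol$ be the subspace given by polynomials of degree at most $D$. Counting monomials gives
\[
\dim\Pol\le\binom{h+D}{D}\le\Bigl(\frac{3(h+D)}{D}\Bigr)^{D}\le\bigl(3(C+1)\bigr)^{(p-1)d}.
\]
By the choice of $C$,
\begin{equation}
\label{eq:few}
|\Pol|\le2^{\Delta/8}.
\end{equation}

\textbf{The algorithm.}
There are $p(k-1)/(p-1)\le2k$ affine hyperplanes in $\F_p^h$.
\begin{enumerate}
\item Take one sample $(\alpha_H,y_H)$ for each hyperplane $H$. For each point $x$, compute
\[
\alpha_x=\sum_{H\ni x}\alpha_H\in\F_q^n,\qquad y_x=\sum_{H\ni x}y_H\in\F_q .
\]
\item Draw $v$ uniformly from $\Pol^\perp$, and put $c_x=v_x\,\omega^{-y_x}$.
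\item Output the $k$ pairs $(\alpha_x,c_x)$ in the order given by a uniform permutation $\pi$.
\end{enumerate}
Each step takes polynomial time. By Lemma~\ref{lem:rank}, the linear map in the first step is surjective. Hence the $\alpha_x$ are independent and uniform.

\textbf{LPN samples.}
Write $y_H=\ip{\alpha_H}{s}+e_H$. The probability that more than $d$ errors are nonzero is at most
\[
(2kn^{-\delta})^{d+1}\le(2n^{-\delta/2})^{d+1}=n^{-\Omega(\log n)}.
\]
Condition on any error vector with at most $d$ nonzero entries. This does not change the distribution of the $\alpha_x$. Define
\[
\sigma(x)=\omega^{-y_x}\chi_s(\alpha_x)=\omega^{-\sum_{H\ni x}e_H}
=\prod_{H:\,e_H\ne0}\Bigl(1+(\omega^{-e_H}-1)\ind_H(x)\Bigr).
\]
This function depends only on the errors and is nowhere zero. If $H$ is the zero set of the affine function $\varphi$, then $\ind_H=1-\varphi^{p-1}$ in characteristic $p$. Therefore $\sigma\in\Pol$.

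Before shuffling, the weighted vector $(c_x\chi_s(\alpha_x))_x$ is the pointwise product $\sigma v$. It is uniform in the subspace $W=\sigma\Pol^\perp$, and $W^\perp=\sigma^{-1}\Pol$. Since $\sigma\in\Pol$, the space $W^\perp$ contains the constant vectors, which form $Z_k^\perp$. Thus $W\subseteq Z_k$.

Let $u=f/\sigma\in W^\perp$ be nonconstant. For every $\lambda\in\F$, the function $f-\lambda\sigma$ is a nonzero member of $\Pol$. By Fact~\ref{fact:rm}, at least $\Delta$ coordinates of $u$ differ from $\lambda$. Apply Lemmas~\ref{lem:shuffle} and~\ref{lem:orbit} to the group of all permutation matrices. By \eqref{eq:few}, the distance of the shuffled weighted vector from uniform on $Z_k$ is at most
\[
|\Pol|\,2^{-\Delta/4}\le2^{-\Delta/8}\le2^{-\sqrt k/8}.
\]
For every fixed $v$ and $\pi$, the shuffled frequencies are uniform. They are therefore independent of the shuffled weighted vector. So the output is within $2^{-\sqrt k/8}$ of a relation for $s$. Removing the conditioning adds $n^{-\Omega(\log n)}$.

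\textbf{Null samples.}
By Lemma~\ref{lem:rank}, the $y_x$ are now independent, uniform, and independent of the $\alpha_x$. The output coefficient vector is thus $gv$, where $g$ is uniform in the group $\Gamma$ of monomial matrices whose nonzero entries are powers of $\omega$. The output frequencies are uniform and independent of $(g,v)$.

Apply Lemma~\ref{lem:shuffle} with $W=\Pol^\perp$ and $Z=\F^k$. By Fact~\ref{fact:rm}, every nonzero $u\in W^\perp=\Pol$ has at least $\Delta$ nonzero coordinates, so $|\Gamma u|\ge q^\Delta\ge2^\Delta$. The distance of $gv$ from uniform is at most $|\Pol|\,2^{-\Delta/2}\le2^{-\sqrt k/8}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:examples}}
\label{app:examples}

Let $k\le n$ be as in Theorem~\ref{thm:relations}.

\textbf{Step 1: sampling an example in stages.}
The \emph{skeleton} of a word is the sequence of the types of its letters. It determines $K$ and the positions $t_j$. For $0\le j\le K+1$, put
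\[
\alpha_j=\sum_{t>t_j}\nu(a_t),\qquad\beta_j=\sum_{t>t_j}b_0(a_t),\qquad\hat c_j=c_j\,\omega^{\beta_j}.
\]
For $\A_{s,b_0}$, condition \eqref{eq:sum} becomes
\begin{equation}
\label{eq:hat}
\sum_{j=0}^{K+1}\hat c_j\,\chi_s(\alpha_j)=0 .
\end{equation}
For $1\le j\le K+1$, \emph{gap} $j$ consists of the scaling letters at positions $t_{j-1}<t\le t_j$. Let $V_j$ be the span of the $\mathbf{e}_i$ for which type $i\in[n]$ occurs in gap $j$. Given the skeleton, the letters are independent, and the vector of a letter of type $i$ is a uniform multiple of $\mathbf{e}_i$. Hence $\alpha=(\alpha_j)_j$ is uniform subject to
\begin{equation}
\label{eq:constraints}
\alpha_{K+1}=0,\qquad\alpha_{j-1}-\alpha_j\in V_j\quad(1\le j\le K+1).
\end{equation}
Given the skeleton and all scaling letters, the $\beta_j$ are fixed and $(\hat c_0,\dots,\hat c_K)$ is uniform. An example can therefore be sampled as follows.
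\begin{enumerate}
\item[(a)] Draw the skeleton of a uniform word.
\item[(b)] Draw $\alpha$ uniformly subject to \eqref{eq:constraints}.
\item[(c)] Draw $\hat c\in\F^{K+2}$ uniformly subject to \eqref{eq:hat}.
\item[(d)] Draw the scaling letters conditionally on the skeleton and $\alpha$. Compute the $\beta_j$ and the $c_j$. Choose marker $j$ uniformly among those of value $c_j$, and set $X=c_0$ and $Y=-c_{K+1}$.
\end{enumerate}
A null example is sampled in the same way, with $\hat c$ uniform in (c). Stage (d) is efficient: for each gap and each type $i\in[n]$, we draw multiples of $\mathbf{e}_i$ with a prescribed sum, and then letters with those vectors. Letters of type $0$ are unconstrained. Only stage (c) depends on $s$. It thus suffices to simulate the joint distribution of $(\alpha,\hat c)$ given the skeleton.

\textbf{Step 2: most frequencies are unconstrained.}
Call gap $j$ \emph{full} if $V_j=\F_q^n$. Call an index $0\le j\le K$ \emph{loose} if gap $j+1$ is full and, when $j\ge1$, gap $j$ is also full. The frequencies at loose indices are not restricted by \eqref{eq:constraints}.

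Let $I$ be the number of loose indices, and let $J=\lfloor I/(k-1)\rfloor$. The first $J(k-1)$ loose indices are called \emph{free}. All other indices in $\{0,\dots,K+1\}$ are called \emph{anchors}. The skeleton is \emph{good} if there are at most $J$ anchors. We claim that this fails with probability $e^{-\Omega(n)}$.

The expected number of markers is $\mu=TR|\F|/L\ge n^3$. Extend the word to an infinite uniform word, and cut it after each marker. The resulting pieces are independent and identically distributed, and the first $K$ of them contain gaps $1,\dots,K$. At least $L/(2n)$ letters have any given type $i\in[n]$. A piece misses this type only if a marker comes first, which has probability at most $2nR|\F|/L\le2|\F|/n^3$. So a piece misses some type in $[n]$ with probability at most $2|\F|/n^2$.

By Chernoff bounds, outside an event of probability $e^{-\Omega(n)}$, we have $\mu/2\le K\le2\mu$, and at most $\mu/(20n)$ of the first $\lfloor2\mu\rfloor$ pieces miss a type. In that case at most $\mu/(10n)+2$ indices are not loose, where the additional two account for $K$ and $K+1$. The number of anchors is then at most
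\[
\frac{\mu}{10n}+2+k\le\frac{\mu}{5n}.
\]
Moreover $I\ge\mu/3$, so $J\ge\mu/(3n)-1\ge\mu/(5n)$. This proves the claim.

\textbf{Step 3: the algorithm.}
Run stages (a) and (b). If the skeleton is not good, output an arbitrary triple. Otherwise keep the frequencies at the anchors and discard the others. Fix a surjection $\rho$ from $[J]$ to the anchors, depending only on the skeleton. Draw a uniform bijection $\pi$ from $[J]\times\{2,\dots,k\}$ to the free indices.

Apply Theorem~\ref{thm:relations} to $J$ disjoint batches of samples, obtaining lists $(\alpha^r_i,c^r_i)_{i\in[k]}$ for $r\in[J]$. This uses at most $2kJ=O(T)$ samples. Translate the frequencies of list $r$ to
\[
\tilde\alpha^r_i=\alpha^r_i-\alpha^r_1+\alpha_{\rho(r)},
\]
so that its first frequency is that of its anchor. For each free index $j=\pi(r,i)$, set $\alpha_j=\tilde\alpha^r_i$ and $\hat c_j=c^r_i$. For each anchor $j$, set
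\[
\hat c_j=\sum_{r:\,\rho(r)=j}c^r_1 .
\]
Finish with stage (d).

\textbf{Step 4: the output distribution.}
Fix a good skeleton. At a cost of $Jn^{-\Omega(\log n)}$ in distance, we may assume that the lists are exact relations for $s$, or exact null relations.

Given $\pi$ and the frequencies at the anchors, the $\tilde\alpha^r_i$ with $i\ge2$ are independent and uniform. Hence the new vector $\alpha$ has the distribution required in (b) and is independent of $\pi$.

In the null case, all the $c^r_i$ are uniform and independent of one another and of $(\alpha,\pi)$. Each is used once, and each index receives at least one. So $\hat c$ is uniform and independent of $\alpha$, as required.

Now suppose that the lists are relations for $s$. Translation multiplies every term of a relation by the same nonzero scalar. Thus the $J$ vectors $(c^r_i\chi_s(\tilde\alpha^r_i))_{i\in[k]}$ are uniform in $Z_k$, and independent of one another and of $(\alpha,\pi)$. We must show that, given $\alpha$, the vector
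\[
\xi=\bigl(\hat c_j\chi_s(\alpha_j)\bigr)_{j=0}^{K+1}
\]
is close to uniform in $Z_{K+2}$.

For a given $\pi$, define the \emph{class} of an anchor $j$ to consist of $j$ and the free indices $\pi(r,i)$ with $\rho(r)=j$. The free coordinates of $\xi$ are independent and uniform. Each anchor coordinate is the negative of the sum of the free coordinates in its class. So $\xi$ is uniform in the subspace of vectors that sum to zero on every class. Let $W\subseteq Z_{K+2}$ be this subspace for one reference bijection. After averaging over $\pi$, the vector $\xi$ is distributed as $gv$. Here $v$ is uniform in $W$, and $g$ is uniform in the group $\Gamma$ of permutations of the free indices.

The space $W^\perp$ consists of the vectors that are constant on each reference class. Let $u\in W^\perp$ be nonconstant. Let $\lambda$ be a value that $u$ takes most often on the free indices, and let $t\ge1$ be the number of classes on which $u\ne\lambda$. Each class contains at least $k-1$ free indices. Hence $u$ differs from $\lambda$, and so from every value, on at least $t(k-1)$ free indices. Lemma~\ref{lem:orbit} gives $|\Gamma u|\ge2^{t(k-1)/2}$.

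There are at most $J$ classes, so at most $|\F|(J|\F|)^t$ vectors $u$ correspond to a given $t$. By Lemma~\ref{lem:shuffle}, the distance of $\xi$ from uniform on $Z_{K+2}$ is at most
\[
\min\Bigl\{1,\ |\F|\sum_{t\ge1}\bigl(J|\F|\,2^{-(k-1)/4}\bigr)^t\Bigr\}=O\bigl(J2^{-k/4}\bigr).
\]
Since $J\le T$ and $k=\Theta(n^{\delta/2})$, the total error is
\[
e^{-\Omega(n)}+Tn^{-\Omega(\log n)}+O\bigl(T2^{-k/4}\bigr)=Tn^{-\Omega(\log n)}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}
\label{app:dichotomy}

\subsection{Nilpotent groups}

We may assume that $G$ is nontrivial. Let $H$ be the transition group of the target. It is nilpotent, so $H=\prod_rH_r$, where $r$ ranges over the primes dividing $|G|$ and $H_r$ is the Sylow $r$-subgroup. Let $\Pi_r$ be the partition of $\Q$ into orbits of the normal subgroup $H_{r'}=\prod_{\ell\ne r}H_\ell$. The group $H$ permutes the blocks of $\Pi_r$ through an $r$-group.

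These partitions together separate the states. Indeed, suppose that $z$ and $z'$ share a block in every $\Pi_r$. Write $z'=gz$ with $g=\prod_rg_r$. The stabilizer $S$ of $z$ is the product of the groups $S\cap H_r$. For every $r$ we have $g\in H_{r'}S$, and hence $g_r\in S$. So $g\in S$ and $z'=z$.

Fix $r$, and let $P_a$ be the permutation matrix over $\F_r$ by which the letter $a$ acts on $\Pi_r$. An $r$-group of matrices in characteristic $r$ is simultaneously unitriangular in some basis. Therefore any product of $N$ matrices of the form $P_a-I$ is zero. Expanding the product of the matrices $I+(P_{a_t}-I)$ gives
\[
P_{a_T}\cdots P_{a_1}=\sum_{\ell=0}^{N-1}\ \sum_{u\in\Sigma^\ell}\binom{\w}{u}\,(P_{u_\ell}-I)\cdots(P_{u_1}-I),
\]
where $\binom{\w}{u}$ counts the occurrences of $u$ as a subsequence of $\w$. The indicator vector of the final block is thus an $\F_r$-linear function of the features
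\[
\binom{\w}{u}\cdot\ind[X=z]\pmod r,\qquad |u|<N,\quad z\in\Q .
\]
There are $O(L^N)$ features, and dynamic programming computes them in polynomial time.

The learner tries every tuple $(\Pi_r)_r$ of partitions that together separate the states. There are constantly many, since $N\le|G|$. For each tuple it uses Gaussian elimination to look for linear functions consistent with the sample, and it succeeds for at least the true tuple. It outputs any consistent solution. The hypothesis predicts the state in the intersection of the predicted blocks, or a default state if the linear functions do not specify one. There are $2^{O(L^N)}$ possible hypotheses. By a union bound, after $O((L^N+\log(1/\theta))/\epsilon)$ examples every consistent hypothesis has error at most $\epsilon$, with probability at least $1-\theta$. This proves part (i).

\subsection{Non-nilpotent groups}

The following lemma is standard. We derive it from Schmidt's theorem \citep[9.1.9]{Rob}: a finite non-nilpotent group whose proper subgroups are all nilpotent has the form $P\rtimes U$, where $P$ is a normal Sylow $p$-subgroup and $U$ is a cyclic Sylow $q$-subgroup, for some primes $p\ne q$.

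\begin{lemma}
If $G$ is not nilpotent, then $\Aff(p,q)$ divides $G$ for some primes $p\ne q$.
\end{lemma}

\begin{proof}
Let $H$ be a non-nilpotent group of least order that divides $G$. All its proper subgroups and proper quotients are nilpotent, so $H=P\rtimes U$ as above. A finite group is nilpotent whenever its quotient by its center, or by its Frattini subgroup, is nilpotent. Hence both subgroups of $H$ are trivial. Since $P$ is normal, its Frattini subgroup lies in that of $H$. So $P$ is elementary abelian.

Let $U_0$ be the subgroup of index $q$ in $U$. The proper subgroup $PU_0$ is nilpotent, so $U_0$ centralizes $P$. It is therefore central in $H$, and $|U|=q$.

By Maschke's theorem, $P$ is a direct sum of irreducible $\F_p[U]$-modules. The group $U$ acts nontrivially on one of them, and by minimality that summand is all of $P$. Thus $P\cong\F_p[x]/(f)$ for an irreducible factor $f\ne x-1$ of $x^q-1$, with a generator of $U$ acting as multiplication by $x$. This says that $H\cong\Aff(p,q)$.
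\end{proof}

For these primes, $q$ divides $|G|$, and $3\le|\F|\le|G|$. Hence $\Fam_{L,R}\subseteq\C_G$. Run the test from the proof of Theorem~\ref{thm:main}(i), using Theorem~\ref{thm:examples} for the pair $(p,q)$. On LPN samples it accepts with probability at least $1/3+L^{-\gamma}-n^{-\Omega(\log n)}$. On null samples it accepts with probability at most $1/|\F|+n^{-\Omega(\log n)}$, and $1/|\F|\le1/3$. This contradicts $\LPN_q$ and proves part (ii). \qed

\end{document}
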